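# How Many Factors Can a Panel Regression Remove? Exact Bounds under Slowly Decaying Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Weidner (2026) show that the principal components and interactive fixed effects estimators converge to a variance-weighted treatment effect when shocks are strongly mixing and the number of factors $R$ grows slowly. We determine how far the mixing assumption can be relaxed. We consider stationary $n\times T$ panels with conditionally i.i.d. units, one regressor with idiosyncratic variation, and nonrandom $R\to\infty$ with $R=o(\min(n,T))$. Among models whose conditional autocovariances are bounded by some sequence tending to zero, each estimator is always consistent if and only if $R=O(\log T)$. If the bound at lag $\tau$ is $o(\tau^{-a})$ with $0<a<1/2$, the exact condition is $R=O(T^{2a})$. Beyond these limits, both estimators can converge to any prescribed number, although there is no confounding and the outcome is an exact function of the regressor with slope near one. This convergence holds along a subsequence in general, and along the whole sequence when $R$ is a power of $\log T$ or of $T$. If the autocovariances vanish only in mean, the estimand remains identified, but no estimator is consistent in all models.

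## 1 Introduction

Factor-augmented regressions control for unobserved heterogeneity by removing a matrix of rank $R$ from a panel of $n$ units and $T$ periods. Juodis and Weidner (2026), henceforth JW, give this practice a nonparametric justification. They study the principal components (PC) estimator of Greenaway-McGrevy, Han and Sul (2012) and the interactive fixed effects (IFE) estimator of Bai (2009). Both converge to a variance-weighted average $\beta^*$ of unit-time-specific effects. JW require summable strong mixing coefficients, smooth conditional means, and $R\to\infty$ with $R=o(\min(\sqrt T,\sqrt n/\log^2T))$.

In this framework the errors are projection residuals, so there is little structural reason for them to be strongly mixing. Their serial dependence matters, because a growing number of factors can absorb persistent idiosyncratic variation along with the confounders. How many factors can be removed when less is known about that dependence?

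We give an exact answer for stationary panels with conditionally i.i.d. units, a nondegenerate scalar regressor, and nonrandom $R\to\infty$ with $R=o(\min(n,T))$. Suppose the conditional autocovariances have a nonrandom bound that tends to zero, however slowly. Then $R=O(\log T)$ is necessary and sufficient for consistency throughout the class. If the bound is $o(\tau^{-a})$ with $0<a<1/2$, the condition becomes $R=O(T^{2a})$. No logarithmic or other factor separates necessity from sufficiency, and no smoothness is needed.

The examples that prove necessity also destroy the weighted-average interpretation. Units are i.i.d., there is no latent heterogeneity, and $Y_{it}=m(X_{it})$ with $0.99\le m'\le1.01$. Both estimators nevertheless approach $-1$, or any other chosen number, along a subsequence. When $R$ is a power of $\log T$ or of $T$ above the bound, they do so along the whole sequence.

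We then drop the nonrandom bound. Every square-integrable panel that is stationary over time and exchangeable across units has a two-way representation. If the regressor is nondegenerate, both estimators recover $\beta^*$ when $R$ grows slowly enough. The required rate depends on the model, and this cannot be repaired: no estimator of any kind is consistent in all these models.

Our results complement work on overspecified factor models. Moon and Weidner (2015) give conditions under which finitely many redundant factors are harmless. Freeman and Weidner (2023) let $R$ diverge, and Freeman and Kristensen (2026) obtain inference under further restrictions. Cardoso, Ferman and Fernandes (2026) show that IFE can absorb treatment effects that themselves have a factor structure, whereas our sign reversals occur without common factors. Ammon, Hartl and Tschernig (2026) study factor estimation under long memory. We know of no earlier necessary and sufficient condition on $R$ in terms of serial dependence.

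The proofs borrow several ideas.

- The logarithmic bound is a relative of rank bounds for nearly orthogonal vectors (Alon, 2009) and of covering conditions for thin sets (Kahane and Salem, 1963).
- Singular measures with decaying Fourier coefficients are classical (Wiener and Wintner, 1938; Salem, 1951). We construct ours by Baire category, as in Körner (2011), and by dyadic martingales, as in Shmerkin and Suomala (2018).
- The frequencies we use come from Erdős and Rényi (1957), Katz (1989) and Andersson (2008).
- The representation adapts an argument of Aldous (1981), in the spirit of the extensions of Host (2009) and Austin (2010). The impossibility proof is a diagonal argument of a kind familiar from Ornstein and Weiss (2007).

Section 2 sets out the model and Section 3 states the results. Section 4 discusses their scope, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* $\|A\|_2$ is the Frobenius norm. For a symmetric matrix $\Gamma$, $\Lambda_k(\Gamma)$ is the sum of its $k$ largest eigenvalues.

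## 2 Variance-weighted effects under general serial dependence

### 2.1 Setup and estimand

Let $Z_{it}=(Y_{it},X_{it})'\in\mathbb R^2$, for $i\ge1$ and $t\in\mathbb Z$, have finite second moments, and write $Z_i=(Z_{it})_t$. We observe $i\le n$ and $1\le t\le T$. The latent variables $U_i$ and $V_t$ take values in Polish spaces, and $V=(V_t)_t$. For $W\in\{X,Y\}$ define
$$W^\parallel_{it}=\mathbb E(W_{it}\mid U_i,V),\qquad W^\perp_{it}=W_{it}-W^\parallel_{it}.$$
We call $(Z,U,V)$ a *two-way model* if the following conditions hold.

- **(M1)** The $U_i$ are i.i.d. and independent of $V$. Given $V$, the pairs $(U_i,Z_i)$ are i.i.d.
- **(M2)** The process $(U_i,V_t,Z_{it})_t$ is strictly stationary. The law of $Z_{it}$ given $(U_i,V)$ depends only on $(U_i,V_t)$.
- **(M3)** The residuals of distinct units are asymptotically orthogonal:
$$\rho_T:=\max_{W\in\{X,Y\}}\mathbb E\min\Big\{1,\Big(\frac1T\sum_{t=1}^TW^\perp_{1t}W^\perp_{2t}\Big)^2\Big\}\to0 .$$

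Let $\mathcal J$ be the shift-invariant $\sigma$-field of $V$. The model is *nondegenerate* if $\mathbb E[(X^\perp_{it})^2\mid\mathcal J]>0$ almost surely. The estimand is then
$$\beta^*=\frac{\mathbb E(Y^\perp_{it}X^\perp_{it}\mid\mathcal J)}{\mathbb E[(X^\perp_{it})^2\mid\mathcal J]}=\mathbb E(w^*_{it}\beta_{it}\mid\mathcal J).\tag{1}$$
Here $\beta_{it}={\rm Cov}(Y_{it},X_{it}\mid U_i,V_t)/{\rm Var}(X_{it}\mid U_i,V_t)$, with $0/0=0$. The weight $w^*_{it}$ is proportional to ${\rm Var}(X_{it}\mid U_i,V_t)$. When $V$ is ergodic, $\mathcal J$ is trivial and (1) is the estimand of JW.

### 2.2 Estimators

Let $X$ and $Y$ be the $n\times T$ data matrices, and let $\widehat X^\perp$ be $X$ minus its best rank-$R$ approximation. The estimators are
$$\widehat\beta_{\rm PC}=\frac{{\rm Tr}(Y'\widehat X^\perp)}{\|\widehat X^\perp\|_2^2},\qquad \widehat\beta_{\rm IFE}\in\arg\min_\beta\min_{{\rm rank}(G)\le R}\|Y-\beta X-G\|_2^2 .$$
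We index $n=n_T$ and $R=R_T$ by $T$. These nonrandom sequences are *admissible* if $R_T\to\infty$ and $R_T=o(\min(n_T,T))$.

### 2.3 Dependence classes

For $0\le a<1/2$, let $\mathcal P_a$ be the class of nondegenerate two-way models for which there is a nonrandom real sequence $\gamma(\tau)=o(\tau^{-a})$ with
$$|{\rm Cov}(W_{it},W_{is}\mid U_i,V)|\le\gamma(|t-s|)\quad\text{a.s., for all }t,s\text{ and }W\in\{X,Y\}.\tag{2}$$
The sequence $\gamma$ may vary across models. Units are independent given $(U,V)$, so (2) implies
$$\rho_T\le\frac2T\sum_{\tau=0}^{T-1}\gamma(\tau)^2 .\tag{3}$$
In particular, (M3) follows from (2).

By the *JW conditions* we mean assumptions (i)–(iv) of their Theorem 3, read with $U$ independent of $V$. They specify $Z_{it}=g(U_i,V_t,\varepsilon_{it})$ with:

- i.i.d. $U_i$, and shock processes $(\varepsilon_{it})_t$ that are i.i.d. across units and independent of $(U,V)$;
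- stationarity and summable $\alpha$-mixing coefficients for $V_t$ and $\varepsilon_{it}$;
- bounded conditional fourth moments and positive conditional variance of $X_{it}$;
- conditional means that are smooth in finite-dimensional $(U_i,V_t)$.

Davydov's covariance inequality then gives (2) with $\gamma(\tau)=C\alpha_\varepsilon(\tau)^{1/2}$ for $\tau\ge1$. These models belong to every $\mathcal P_a$ and have $\rho_T=O(1/T)$.

## 3 Results on the number of factors

### 3.1 The exact bound

Put $L_0(T)=\log T$, and $L_a(T)=T^{2a}$ for $0<a<1/2$.

**Theorem 1 (Exact bound on the number of factors).** *Let $0\le a<1/2$ and let $(n_T,R_T)$ be admissible. The following statements are equivalent.*

*(i) $\widehat\beta_{\rm PC}\to_P\beta^*$ in every model in $\mathcal P_a$.*

*(ii) $\widehat\beta_{\rm IFE}\to_P\beta^*$ in every model in $\mathcal P_a$.*

*(iii) $R_T=O(L_a(T))$.*

The sufficiency of (iii) does not follow from the high-level theorems of JW. Those require $R$ times the squared spectral norm of the residual matrix to be $o_P(nT)$. For Gaussian residuals with positive autocorrelations of order $\tau^{-a}$, this forces $R=o(T^a)$. We instead control the sum of the $R$ largest squared singular values.

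The logarithm has a geometric source. Vanishing autocovariances allow only boundedly many periods to be well aligned with any one direction. A $k$-dimensional subspace is covered by $3^k$ directions. It therefore needs dimension at least of order $\log T$ to capture a fixed share of the residual variance.

The ceiling $\sqrt T$ in JW equals $L_{1/4}(T)$. Their simulations use $n=T$ and $R=\lfloor3T^{3/8}\rfloor$, a rule that is valid throughout $\mathcal P_a$ exactly when $a\ge3/16$.

### 3.2 Sign reversal beyond the bound

For $0<\delta<1$, call a two-way model a *$\delta$-monotone design* if $U_i$ and $V_t$ are constant and
$$Y_{it}=m(X_{it}),\qquad 1-\delta\le m'(x)\le1+\delta\quad\text{for all }x .$$
Units are then i.i.d., and the outcome equation has no error term. For an independent copy $\tilde X$ of $X_{it}$, we have $2\,{\rm Cov}(Y_{it},X_{it})=\mathbb E[(m(X_{it})-m(\tilde X))(X_{it}-\tilde X)]$. Hence $\beta_{it}=\beta^*\in[1-\delta,1+\delta]$ whenever the design is nondegenerate.

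**Theorem 2 (Arbitrary limits without confounding).** *Let $0\le a<1/2$, $0<\delta<1$ and $b\in\mathbb R$, and let $(n_T,R_T)$ be admissible.*

*(i) If $R_T/L_a(T)$ is unbounded, there is a $\delta$-monotone design in $\mathcal P_a$ in which, along a subsequence,*
$$\widehat\beta_{\rm PC}\to_Pb,\qquad\widehat\beta_{\rm IFE}\to_Pb .\tag{4}$$

*(ii) Suppose $a=0$, $R_T/\log T\to\infty$, and $R_T=O((\log T)^c)$ for some $c$. Then the design can be chosen so that (4) holds along the whole sequence.*

*(iii) For every $\theta\in(2a,1)$, there is a single $\delta$-monotone design in $\mathcal P_a$ in which (4) holds along the whole sequence, for all admissible sequences with $R_T\ge T^\theta$ eventually.*

These designs do not change with the sample size. They have the form
$$X_{it}=\eta_{it}+\kappa\,\psi(\eta_{it}),\qquad Y_{it}=\eta_{it}+b\kappa\,\psi(\eta_{it}),\tag{5}$$
where $(\eta_{it})_t$ is a stationary Gaussian process, $\psi$ is nonlinear, and $\kappa$ is small.

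To see the mechanism, suppose $\eta_{it}$ is a sum of $K$ sinusoids with unit-specific random amplitudes. Its data matrix has rank at most $2K$. Yet for suitable frequencies, its autocorrelations within the sample are only $O(\sqrt{\log T/K})$. The nonlinear term spreads over roughly $K^2$ or more frequencies. If $K$ is about $R/4$, the estimators remove $\eta$ and keep $\psi(\eta)$, so they find the slope $b$. The proof makes one stationary process behave in this way at infinitely many horizons.

Part (iii) also bears on robustness checks. Estimates computed with $T^{0.1}$, $T^{0.5}$ and $T^{0.9}$ factors can agree in the limit and all have the wrong sign.

### 3.3 Results without a bound on the autocovariances

**Theorem 3 (Representation and identification).**

*(i) Suppose $Z_{it}$ has finite second moments, and the law of the infinite array is invariant under time shifts and permutations of units. Then, on an extension of the probability space, there are $U$ and $V$ for which $(Z,U,V)$ is a two-way model.*

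*(ii) In every nondegenerate two-way model, both estimators converge in probability to $\beta^*$ along every admissible sequence with $R_T\rho_T\to0$.*

Since $\rho_T\to0$, sequences as in (ii) exist whenever $n_T\to\infty$. Two nondegenerate representations of the same array therefore give the same $\beta^*$.

Part (i) permits lagged outcomes as regressors, which JW exclude. Its representation is weaker than the one assumed by JW and by Chiang, Hansen and Sasaki (2022), since the serial dependence of the shocks may vary freely with $V$. Compared with the linear decompositions of Chamberlain and Rothschild (1983) and Barigozzi and Hallin (2024), its common component is a conditional expectation. This is what gives the nonnegative weights in (1).

The rate in (ii) depends on the unknown model. The next theorem shows that neither a data-driven choice of $R$ nor a different estimator removes this dependence.

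**Theorem 4 (No universally consistent estimator).** *Let $n_T\to\infty$. Let $\widehat\beta_T$ be any estimator that is consistent for $\beta^*$ in every model satisfying the JW conditions. Then there is a nondegenerate two-way model with bounded data, i.i.d. $V_t$, and*
$$\mathbb E\,|{\rm Cov}(W_{it},W_{i,t+\tau}\mid U_i,V)|\to0\quad\text{as }\tau\to\infty,\qquad W\in\{X,Y\},\tag{6}$$
*in which $\beta^*=1$ and $\widehat\beta_T\to_P-1$ along a subsequence.*

Thus $\log T$ factors are safe when the conditional autocovariances vanish uniformly. When they vanish only in mean, no procedure is always consistent.

## 4 Discussion and Extensions

### 4.1 Uniformity under the JW conditions

Under the JW conditions $\rho_T=O(1/T)$, so Theorem 3(ii) gives consistency along every admissible sequence. Our counterexamples violate their mixing condition and do not contradict their theorem.

The bound $L_a(T)$ still limits uniformity within their class. At sample size $T$, multiply the autocorrelations of $\eta$ in (5) by $(1-|\tau|/T^2)_+$. The shocks become $T^2$-dependent, so each resulting model satisfies all the JW conditions. These models share the same $m$, the same $\beta^*$, and the same bound $\gamma(\tau)=o(\tau^{-a})$. Step 1 of the proof of Theorem 2 shows that (4) continues to hold along this sequence of models.

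### 4.2 Scope

Theorem 1 is a statement about classes, and a particular model may tolerate many more factors. For instance, suppose $\eta$ had a spectral density $f$. Truncating $f$ at level $M$ bounds $\Lambda_R$ of its covariance matrix by $2\pi MR+T\int(f-M)_+$, so $o(T)$ factors could not remove it. The fixed designs of Theorem 2 therefore have no spectral density, although the models of Section 4.1 do.

Our sign reversals use a continuous regressor. We do not settle binary treatments, the boundary case $a=1/2$, or data-driven choices of $R$ within $\mathcal P_a$. We also give no convergence rates.

## 5 Conclusions

The variance-weighted interpretation of PC and IFE extends well beyond strong mixing, provided the number of factors is restricted. For nondegenerate two-way models and admissible $R$, the exact restriction is $R=O(T^{2a})$ under autocovariance bounds $o(\tau^{-a})$ with $0<a<1/2$. It is $R=O(\log T)$ under bounds that merely tend to zero. Larger choices can reverse the sign of the estimate without any confounding. If decay holds only in mean, no estimator is consistent in all models.

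## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 581–598.

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 3–15.

Ammon, D., T. Hartl and R. Tschernig (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

Andersson, J. (2008). On some power sum problems of Montgomery and Turán. *Int. Math. Res. Not.*; arXiv:0706.4131.

Austin, T. (2010). On the norm convergence of non-conventional ergodic averages. *Ergodic Theory Dynam. Systems* 30, 321–338.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Barigozzi, M. and M. Hallin (2024). The dynamic, the static, and the weak: factor models and the analysis of high-dimensional time series. arXiv:2407.10653.

Cardoso, M., B. Ferman and M. Fernandes (2026). Treatment-effect heterogeneity and interactive fixed effects: can we control for too much? arXiv:2604.27187.

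Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Chiang, H. D., B. E. Hansen and Y. Sasaki (2022). Standard errors for two-way clustering with serially correlated time effects. arXiv:2201.11304.

Erdős, P. and A. Rényi (1957). A probabilistic approach to problems of Diophantine approximation. *Illinois J. Math.* 1, 303–315.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. *J. Econometrics* 237.

Greenaway-McGrevy, R., C. Han and D. Sul (2012). Asymptotic distribution of factor augmented estimators for panel regression. *J. Econometrics* 169, 48–53.

Host, B. (2009). Ergodic seminorms for commuting transformations and applications. *Studia Math.* 195, 31–49.

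Juodis, A. and M. Weidner (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078. Theorem numbers refer to the April 2026 version.

Kahane, J.-P. and R. Salem (1963). *Ensembles parfaits et séries trigonométriques*. Hermann.

Katz, N. M. (1989). An estimate for character sums. *J. Amer. Math. Soc.* 2, 197–200.

Körner, T. W. (2011). Hausdorff and Fourier dimension. *Studia Math.* 206, 37–50.

Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Ornstein, D. and B. Weiss (2007). Entropy is the only finitely observable invariant. *J. Mod. Dyn.* 1, 93–105.

Salem, R. (1951). On singular monotonic functions whose spectrum has a given Hausdorff dimension. *Ark. Mat.* 1, 353–365.

Shmerkin, P. and V. Suomala (2018). Spatially independent martingales, intersections, and applications. *Mem. Amer. Math. Soc.* 251.

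Wiener, N. and A. Wintner (1938). Fourier–Stieltjes transforms and singular infinite convolutions. *Amer. J. Math.* 60, 513–522.

## Appendix: Proofs

For $n\times T$ matrices, put $\langle A,B\rangle={\rm Tr}(A'B)/(nT)$ and $|A|^2=\langle A,A\rangle$. Define
$$|A|_k=\max\{\langle G,A\rangle:{\rm rank}(G)\le k,\ |G|\le1\},\qquad d_k(A)=\min_{{\rm rank}(G)\le k}|A-G| .$$
Then $|\cdot|_k$ is a norm, and the singular value decomposition gives
$$|A|_k^2=\frac{\Lambda_k(A'A)}{nT},\qquad|A|^2=|A|_k^2+d_k(A)^2,\qquad|A|_{2k}^2\le2|A|_k^2 .$$
Sequences $(n,R)$ are admissible throughout, and $R'=\lfloor R/2\rfloor$.

### A.1 Intermediate lemmas

The first lemma is a version of Theorems 1 and 2 of JW with a weaker condition on the residuals.

**Lemma 1 (High-level conditions).** *Let $X=A_X+B_X$ and $Y=A_Y+B_Y$, with $1/|B_X|=O_P(1)$. For $W\in\{X,Y\}$, suppose that $|A_W|+|B_W|=O_P(1)$ and $d_{R'}(A_W)+|B_W|_R=o_P(1)$. Then both estimators equal $\tilde\beta+o_P(1)$, where $\tilde\beta=\langle B_X,B_Y\rangle/|B_X|^2$.*

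**Proof.** Move the error of the best rank-$R'$ approximation of $A_W$ into $B_W$. This preserves the hypotheses and changes $\tilde\beta$ by $o_P(1)$. We may therefore assume ${\rm rank}(A_W)\le R'$.

For PC, let $\widehat A=X-\widehat X^\perp$. Expanding $|X-\widehat A|^2\le|B_X|^2$ gives
$$|\widehat A-A_X|^2\le2\langle B_X,\widehat A-A_X\rangle\le2|B_X|_{2R}\,|\widehat A-A_X| .$$
Hence $|\widehat X^\perp-B_X|=o_P(1)$. Also $|\langle A_Y,B_X\rangle|\le|A_Y||B_X|_R=o_P(1)$. The claim for PC follows.

For IFE, let $N_\beta=B_Y-\beta B_X$ and $Q(\beta)=d_R(Y-\beta X)^2$. Since $A_Y-\beta A_X$ has rank at most $R$,
$$|N_\beta|^2-2|N_\beta|_R^2\le d_{2R}(N_\beta)^2\le Q(\beta)\le|N_\beta|^2 .$$
Moreover, $|N_\beta|^2=|N_{\tilde\beta}|^2+|B_X|^2(\beta-\tilde\beta)^2$. So every $\beta$ with $Q(\beta)\le Q(\tilde\beta)$ satisfies
$$|B_X|\,|\beta-\tilde\beta|\le\sqrt2\,|N_\beta|_R\le\sqrt2\,\big(|N_{\tilde\beta}|_R+|\beta-\tilde\beta|\,|B_X|_R\big).$$
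Both $|N_{\tilde\beta}|_R$ and $|B_X|_R$ are $o_P(1)$. As $Q$ is continuous, a minimizer exists with probability tending to one, and all minimizers are within $o_P(1)$ of $\tilde\beta$. ∎

**Lemma 2 (Logarithmic eigenvalue bound).** *Let $\Gamma$ be a positive semidefinite $T\times T$ matrix with $\Gamma_{tt}\le1$, and with $|\Gamma_{ts}|\le\epsilon$ whenever $|t-s|\ge\ell$, for an integer $\ell\geq 1$. Then*
$$\Lambda_k(\Gamma)/T\le2\sqrt\epsilon+2\sqrt{2\ell\,3^k/T}.$$

**Proof.** Let $g_t$ be the columns of $\Gamma^{1/2}$, and let $P$ project on the $k$ leading eigenvectors of $\Gamma$. Then
$$\Lambda_k(\Gamma)=\sum_t\|Pg_t\|_2^2\le\sum_t\|Pg_t\|_2 .$$

Take a maximal set of unit vectors in the range of $P$ with mutual distances greater than one. Comparing volumes shows that it has at most $3^k$ elements. By maximality, every unit vector in that range has inner product at least $1/2$ with one of them.

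We can therefore partition the periods into sets $I_v$, indexed by these vectors, such that $\|Pg_t\|_2\le2v'g_t$ for $t\in I_v$. Writing $N_v$ for the size of $I_v$,
$$\sum_{t\in I_v}\|Pg_t\|_2\le2\Big\|\sum_{t\in I_v}g_t\Big\|_2\le2\sqrt{\epsilon N_v^2+2\ell N_v}\le2\sqrt\epsilon\,N_v+2\sqrt{2\ell N_v}.$$
Sum over $v$, using $\sum_vN_v=T$ and $\sum_v\sqrt{N_v}\le\sqrt{3^kT}$. ∎

**Lemma 3 (Negligible leading components).** *Let $B$ be an $n\times T$ random matrix with rows $b_i'$. Suppose its entries share a square-integrable distribution that does not depend on $T$. Then $|B|_R=o_P(1)$ under either of the following conditions.*

*(a) $R\max_{i\ne j}\mathbb E\min\{1,(b_i'b_j/T)^2\}\to0$.*

*(b) $R=O(\log T)$, the rows are independent given a $\sigma$-field $\mathcal F$, and $|\mathbb E(B_{it}B_{is}\mid\mathcal F)|\le\gamma(|t-s|)$ for a fixed nonrandom sequence $\gamma(\tau)\to0$.*

**Proof.** Fix $M\ge1$, and obtain $\tilde B$ by setting to zero each row with $\|b_i\|_2^2>MT$. Since $x1\{x>M\}\le2(x-M/2)_+$, Jensen's inequality gives
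$$\mathbb E|B-\tilde B|^2\le2\,\mathbb E(B_{11}^2-M/2)_+ .$$
This tends to zero as $M\to\infty$, uniformly in $T$. It thus suffices to treat $\tilde B$ for fixed $M$.

Under (a), the Cauchy–Schwarz inequality for the eigenvalues gives
$$\mathbb E|\tilde B|_R^4\le R\,\mathbb E\Big\|\frac{\tilde B\tilde B'}{nT}\Big\|_2^2\le RM^2\Big(\frac1n+\max_{i\ne j}\mathbb E\min\{1,(b_i'b_j/T)^2\}\Big)\to0 .$$

Under (b), let $H=\tilde B'\tilde B/(nT)$ and $\Gamma=n^{-1}\sum_i\mathbb E(b_ib_i'\mid\mathcal F)$. The matrix $\Gamma/T-\mathbb E(H\mid\mathcal F)$ is positive semidefinite. Conditional independence gives $\mathbb E\|H-\mathbb E(H\mid\mathcal F)\|_2^2\le M^2/n$. Therefore
$$|\tilde B|_R^2=\Lambda_R(H)\le\Lambda_R(\Gamma)/T+O_P(\sqrt{R/n}).$$
Rescale so that $\gamma(0)\le1$. Apply Lemma 2 with $k=\lfloor\frac12\log_3T\rfloor$, $\ell=\lceil T^{1/4}\rceil$ and $\epsilon=\sup_{\tau\ge\ell}\gamma(\tau)$. This bounds $\Lambda_k(\Gamma)/T$ by a nonrandom sequence tending to zero. Finally, $\Lambda_R(\Gamma)\le\lceil R/k\rceil\Lambda_k(\Gamma)$, and $R/k$ is bounded. ∎

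**Lemma 4 (Consistency criterion).** *In a nondegenerate two-way model, both estimators converge in probability to $\beta^*$ if $|X^\perp|_R+|Y^\perp|_R=o_P(1)$.*

**Proof.** Let $f_{it}=f(U_i,V_t,Z_{it})$ be integrable. By (M1) and stationarity, for all $t$ and $M$,
$$\mathbb E\Big|\frac1n\sum_if_{it}-\mathbb E(f_{1t}\mid V)\Big|\le\frac M{\sqrt n}+2\,\mathbb E\big[|f_{10}|1\{|f_{10}|>M\}\big].$$
The ergodic theorem for $\mathbb E(f_{1t}\mid V)$ now yields $(nT)^{-1}\sum_{i,t}f_{it}\to\mathbb E(f_{10}\mid\mathcal J)$ in $L^1$. In particular, $\langle X^\perp,Y^\perp\rangle/|X^\perp|^2\to_P\beta^*$. The boundedness conditions of Lemma 1 also follow, with $A_W=W^\parallel$ and $B_W=W^\perp$.

By (M1) and (M2), $W^\parallel_{it}=h(U_i,V_t)$ for some $h\in L^2(P_{U_1}\otimes P_{V_0})$. Such an $h$ is the $L^2$ limit of functions $h_k$ that are sums of at most $k$ products $\phi(u)\chi(v)$. The matrix with entries $h_k(U_i,V_t)$ has rank at most $k$. Hence $\mathbb E\,d_{R'}(W^\parallel)^2\le\|h-h_{R'}\|_{L^2}^2\to0$, and Lemma 1 applies. ∎

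### A.2 Proof for Section 3.1

**Proof of Theorem 1.** Assume (iii). If $a>0$, then (3) gives $\rho_T=o(T^{-2a})$, so Lemma 3(a) applies to $X^\perp$ and $Y^\perp$. If $a=0$, Lemma 3(b) applies with $\mathcal F=\sigma(U,V)$. In both cases Lemma 4 gives (i) and (ii).

If (iii) fails, Theorem 2(i) with $b=-1$ and $\delta=1/2$ refutes both (i) and (ii). ∎

### A.3 Proof for Section 3.2

We use the following consequence of the character sum estimate of Katz (1989).

**Power sum bound** (Andersson, 2008, Lemma 1). *For every prime power $K$ and integer $h\ge2$, there are complex numbers $z_1,\dots,z_K$ of modulus one with $|\sum_kz_k^\tau|\le(h-1)\sqrt K$ for $1\le\tau\le K^h-2$.*

A *covariance sequence* is a real, even, positive semidefinite sequence $r$ on $\mathbb Z$. Let $\Gamma_T(r)=(r(t-s))_{t,s\le T}$, and define
$$e_T(r)=\frac1T\min_P{\rm Tr}[(I-P)\Gamma_T(r)],$$
where $P$ ranges over orthogonal projections of rank at most $R'$.

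The Bartlett kernel $k_S(\tau)=(1-|\tau|/S)_+$ is a covariance sequence, and so is any product of covariance sequences. For $|\tau|<T\le S$ we have $k_S=(1-T/S)+(T/S)k_T$. It follows that
$$e_T(rk_S)\le e_T(r)+r(0)\,T/S .\tag{7}$$

**Proof of Theorem 2.**

*Step 1: reduction to a covariance sequence.* We show that it suffices to find an integer $q\ge2$ and a covariance sequence with $r(0)=1$ and $r(\tau)=o(\tau^{-a})$ such that, along the relevant values of $T$,
$$e_T(r)\to0,\qquad\frac RT\sum_{\tau=0}^{T-1}r(\tau)^{2q}\to0 .\tag{8}$$

Let the rows of $\eta$ be independent centered Gaussian processes with covariance sequence $r$. Choose a nonzero $\psi$ in the span of $1,\cos x,\dots,\cos qx$ with $\mathbb E[\psi(\eta_{it})\eta_{it}^j]=0$ for $0\le j<q$. This is possible because there are $q$ linear conditions and $q+1$ coefficients.

The Hermite expansion of $\psi$ starts at degree $q$ or higher. By Mehler's formula, $\psi(\eta)$ is uncorrelated with $\eta$ at all lags, and
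$$|\mathbb E\,\psi(\eta_{it})\psi(\eta_{is})|\le|r(t-s)|^q\,\mathbb E\psi(\eta_{it})^2 .\tag{9}$$

Define the data by (5). Since $\psi'$ is bounded, $x\mapsto x+\kappa\psi(x)$ is an increasing diffeomorphism for small $\kappa>0$. Then $Y_{it}=m(X_{it})$, where $m'$ takes the values $(1+b\kappa\psi')/(1+\kappa\psi')$. These lie in $[1-\delta,1+\delta]$ once $\kappa$ is small enough. Also, (2) holds with $\gamma=C|r|$. So this is a $\delta$-monotone design in $\mathcal P_a$.

Apply Lemma 1 with $A_X=A_Y=\eta$, $B_X=\kappa\psi(\eta)$ and $B_Y=bB_X$, so that $\tilde\beta=b$. Its conditions hold for the following reasons.

- We have $\mathbb E|\eta|^2=1$ and $\mathbb E\,d_{R'}(\eta)^2\le e_T(r)\to0$.
- The rows of $B_X$ are i.i.d. with bounded entries, so $|B_X|^2\to_P\kappa^2\mathbb E\psi(\eta_{it})^2>0$.
- By independence and (9), distinct rows of $B_X$ satisfy $\mathbb E(b_i'b_j/T)^2\le CT^{-1}\sum_{\tau=0}^{T-1}r(\tau)^{2q}$. Lemma 3(a) gives $|B_X|_R=o_P(1)$.

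This proves (4). By (7), conditions (8) also hold for $rk_{T^2}$, which has the same variance as $r$. The same argument therefore proves the claim in Section 4.1.

*Step 2: frequencies for one horizon.* In Steps 2 and 3, $T$ runs through a subsequence on which $R/L_a(T)\to\infty$. Let $K$ be the power of two in $(R/8,R/4]$. We find $\omega_1,\dots,\omega_K$ such that
$$c_T(\tau)=\frac1K\sum_{k=1}^K\cos(\omega_k\tau)\qquad\text{and}\qquad\epsilon_T=\max_{1\le\tau\le T^2}|c_T(\tau)|$$
satisfy
$$T^a\epsilon_T\to0,\qquad\frac RT\sum_{|\tau|\le2T}c_T(\tau)^4\to0 .\tag{10}$$
The term $\tau=0$ contributes $R/T\to0$ to the second expression.

If $a>0$, fix an integer $h>1/a$. Then $K^h-2\ge T^2$ for large $T$. Take the $\omega_k$ to be the arguments of the $z_k$ in the power sum bound. This gives $\epsilon_T\le h/\sqrt K$, and (10) follows from $K/T^{2a}\to\infty$.

If $a=0$, draw the $\omega_k$ independently and uniformly from $[0,2\pi)$. Hoeffding's inequality gives $\epsilon_T\le\sqrt{6\log T/K}$ with probability at least $1-2/T$. Since $\mathbb Ec_T(\tau)^4\le3/K^2$ for $\tau\ne0$, we also have $\sum_{\tau=1}^{2T}c_T(\tau)^4\le12T/K^2$ with probability at least $1/2$. Any outcome with both properties satisfies (10).

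*Step 3: proof of (i).* Let $\mathcal C$ be the set of covariance sequences with $r(\tau)=o(|\tau|^{-a})$. It is a complete metric space under the norm
$$\|r\|_{(a)}=\sup_\tau(1+|\tau|)^a|r(\tau)| .$$
Finitely supported sequences are dense, because $\|rk_S-r\|_{(a)}\to0$ as $S\to\infty$. Define
$$J_T(r)=e_T(r)+\frac RT\sum_{\tau=0}^{T-1}r(\tau)^4,\qquad \mathcal O_j=\{r\in\mathcal C:J_T(r)<1/j\text{ for some }T\ge j\}.$$
Each $J_T$ is continuous, so $\mathcal O_j$ is open. We show that it is dense.

Fix $r\in\mathcal C$ supported in $[-\ell,\ell]$. Put $\|r\|_1=\sum_s|r(s)|$ and $f(\omega)=\sum_sr(s)\cos(\omega s)\ge0$. Consider
$$\tilde r(\tau)=\sum_sr(s)c_T(\tau-s)=\frac1K\sum_{k=1}^Kf(\omega_k)\cos(\omega_k\tau).$$
This is a covariance sequence, and $\Gamma_T(\tilde r)$ has rank at most $2K\le R'$. Thus $e_T(\tilde r)=0$. Since $c_T(0)=1$,
$$|\tilde r(\tau)-r(\tau)|\le\|r\|_1\epsilon_T\qquad\text{for }|\tau|\le T^2-\ell .$$

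By (10), we can choose integers $S=S_T\le T^2-\ell$ with $S/T\to\infty$ and $S^a\epsilon_T\to0$. Let $r_T=\tilde rk_S\in\mathcal C$. Then
$$\|r_T-r\|_{(a)}\le\|rk_S-r\|_{(a)}+S^a\|r\|_1\epsilon_T\to0 .$$
For $T\ge\ell$, inequality (7) and Minkowski's inequality give
$$J_T(r_T)\le\tilde r(0)\frac TS+\|r\|_1^4\,\frac RT\sum_{|\tau|\le2T}c_T(\tau)^4\to0 .$$
Hence $\mathcal O_j$ is dense.

By Baire's theorem, $\bigcap_j\mathcal O_j$ is dense, so it contains some $r$ with $r(0)>0$. The sequence $r/r(0)$ satisfies (8) with $q=2$ along a subsequence. This proves (i).

*Step 4: a construction for all horizons.* Let $K_0=1$ and $K_j/K_{j-1}\in\{1,2\}$, and write $j(\tau)=\lfloor\log_2\tau\rfloor$. With independent fair bits $\nu_{jk}$, $1\le k\le K_j$, define
$$\omega(x)=\sum_{j\ge1}2^{-j}\nu_{j,\lceil K_jx\rceil}\quad(0<x\le1),\qquad r(\tau)=\int_0^1\cos(2\pi\tau\omega(x))\,dx .$$
Every realization is a covariance sequence with $r(0)=1$. We claim that
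$$R/K_{j(T)}\to\infty\quad\text{implies}\quad e_T(r)\to0,\tag{11}$$
and that, for an absolute constant $c_0>0$,
$$\mathbb P(|r(\tau)|>y)\le2\exp(-c_0K_{j(\tau)}y^2)\qquad(\tau\ge1,\ y>0).\tag{12}$$

For (11), fix $l$ and truncate $\omega(x)$ after $J=j(T)+l$ digits. The truncation takes at most $K_J$ values and has error at most $2^{-J}$. Let $P$ project on the sine and cosine vectors at these frequencies. Its rank is at most $2^{l+1}K_{j(T)}$, which is below $R'$ for large $T$.

The matrix $\Gamma_T(r)$ is the integral over $x$ of the sum of the outer products of the sine and cosine vectors at frequency $\omega(x)$. Comparing these vectors with their truncated versions gives
$$e_T(r)\le(2\pi T2^{-J})^2\le16\pi^24^{-l}.$$
Since $l$ is arbitrary, (11) follows.

For (12), note that each $\omega(x)$ is uniform on $[0,1]$, so $\mathbb Er(\tau)=0$. Reveal the bits one at a time, level by level, and consider the martingale of conditional expectations of $r(\tau)$.

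The bit $\nu_{jk}$ affects only a set of $x$ of measure $1/K_j$. Given its first $j$ digits, $\omega(x)$ is uniform on an interval of length $2^{-j}$. The mean of $\cos(2\pi\tau\,\cdot)$ over that interval is at most $2^j/(\pi\tau)$ in absolute value, and it is $2\pi\tau$-Lipschitz in the position of the interval. The martingale increment is therefore at most
$$2\pi K_j^{-1}\min(2^j/\tau,\ \tau/2^j)\le4\pi K_j^{-1}2^{-|j-j(\tau)|}$$
in absolute value. There are $K_j$ bits at level $j$, and $K_j\ge K_{j(\tau)}2^{-|j-j(\tau)|}$. The squared bounds thus sum to at most $48\pi^2/K_{j(\tau)}$. Azuma's inequality and martingale convergence give (12).

*Step 5: proof of (ii).* The sequence $w_j=\inf_{T\ge2^j}R_T/\log_2T$ is nondecreasing and tends to infinity. Set $K_j=2K_{j-1}$ if $2K_{j-1}\le j\sqrt{w_j}$, and $K_j=K_{j-1}$ otherwise. Then $K_j\le\max(1,j\sqrt{w_j})$, while $R_T\ge j(T)w_{j(T)}$. So (11) applies.

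Either a doubling occurs at every step in $(j/2,j]$, or it fails at one of them. Hence
$$K_j\ge\min\big(2^{j/2},\ j\sqrt{w_{\lceil j/2\rceil}}/4\big),$$
and $K_j/j\to\infty$. By (12) and the Borel–Cantelli lemma, $r(\tau)\to0$ almost surely.

Take an integer $q>\max(c+1,2)$. By (12), $\mathbb Er(\tau)^{2q}\le C(1+j(\tau))^{-q}$. Therefore
$$D_j=2^{-j}\sum_{\tau=0}^{2^{j+1}-1}r(\tau)^{2q}$$
has mean $O(j^{-q})$, and $\sum_jj^cD_j<\infty$ almost surely. The second expression in (8) is at most $R_TD_{j(T)}$, which thus tends to zero almost surely. Fixing one realization with these properties proves (ii).

*Step 6: proof of (iii).* Choose $\theta'\in(2a,\theta)$ and set $K_j=2^{\lfloor\theta'j\rfloor}$. Then (11) applies whenever $R_T\ge T^\theta$ eventually. By (12) and the Borel–Cantelli lemma, almost surely
$$r(\tau)=O\big(\tau^{-\theta'/2}\sqrt{\log\tau}\big)=o(\tau^{-a}).$$
Fix such a realization and an integer $q>1/\theta'$. Then $\sum_\tau r(\tau)^{2q}<\infty$, so the second part of (8) follows from $R=o(T)$. Neither $r$ nor $q$ depends on $(n_T,R_T)$. ∎

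### A.4 Proofs for Section 3.3

**Proof of Theorem 3.** Part (ii) follows from Lemmas 3(a) and 4. We prove (i).

*Step 1: the time effects.* By Kolmogorov's extension theorem, extend the array to units $i\in\mathbb Z$, preserving both invariances. Let $N=\{j\le0\}$ and
$$V_t=(Z_{j,t+s})_{j\in N,\,s\in\mathbb Z}.$$
Then $\sigma(V_t)=\sigma(V)$ for every $t$. The de Finetti directing measure of the rows is a function of the rows in $N$. Hence $Z_1,Z_2,\dots$ are i.i.d. given $V$.

*Step 2: the unit effects.* For $A\subset\mathbb Z$, let $\mathcal F_A=\sigma(Z_j:j\in A)$, and let $\mathcal I_A$ consist of its time-shift-invariant events. By separability of $L^2$, there is a shift-invariant real Borel function $u$ such that $u(V_0,Z_1)$ generates $\mathcal I_{N\cup\{1\}}$ up to null sets. Put $H_i=u(V_0,Z_i)$.

The shift preserves the probability law, the variable $H_1$, and $\sigma(V)$. So $\mathbb P(H_1\le x\mid V)$ is almost surely shift-invariant. We may therefore take the conditional distribution function $F$ of $H_1$ given $V$ to be $\mathcal J$-measurable.

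Let $\zeta_i$ be i.i.d. uniform variables, independent of the array, and define
$$U_i=F(H_i-)+\zeta_i\,[F(H_i)-F(H_i-)].$$
Given $V$, the pairs $(U_i,Z_i)$ are i.i.d. and $U_i$ is uniform. This is (M1). The shift leaves $U_i$ unchanged and $\sigma(V_t)=\sigma(V)$, which gives (M2).

Finally, $H_i=F^{-1}(U_i)$ almost surely, so $\sigma(V,H_i)\subset\sigma(V,U_i)\subset\sigma(V,H_i,\zeta_i)$ up to null sets. As $\zeta_i$ is independent of the array,
$$W^\parallel_{it}=\mathbb E(W_{it}\mid\mathcal F_N\vee\mathcal I_{N\cup\{i\}}).$$

*Step 3: orthogonality.* Let $N'=\mathbb Z\setminus\{1\}$ and $\mathcal G=\mathcal F_{N'}\vee\mathcal I_{\mathbb Z}$. Relabel the units by a bijection from $N$ to $N'$, keeping unit 1 fixed. Exchangeability shows that $\mathbb E(W_{10}\mid\mathcal G)$ and $W^\parallel_{10}$ have the same distribution.

These are projections of $W_{10}$ on nested subspaces, and they have equal norms, so they coincide. Thus $\mathbb E(W^\perp_{10}\mid\mathcal G)=0$. Since $W^\perp_{20}$ is $\mathcal F_{N'}$-measurable,
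$$\mathbb E(W^\perp_{10}W^\perp_{20}\mid\mathcal I_{\mathbb Z})=0 .$$
Birkhoff's theorem gives $T^{-1}\sum_{t=1}^TW^\perp_{1t}W^\perp_{2t}\to0$ almost surely, and (M3) follows. ∎

**Proof of Theorem 4.**

*Step 1: a model with $\beta^*=1$.* Let $0<p_k\le2^{-k}$, to be chosen below. Let $V_t=(V_{t,k})_{k\ge1}$ have Bernoulli$(p_k)$ entries, independent over $t$ and $k$. Almost surely, $V_t$ lies in the countable group $\mathbb G$ of finitely supported binary sequences under addition modulo two. Define a random walk by $S_0=0$ and $S_t=S_{t-1}+V_t$ for $t\in\mathbb Z$.

Let $\lambda_i(x)$, $x\in\mathbb G$, and $\xi_{it}$ be independent fair signs, independent of $V$. Take $U_i$ constant, and set
$$X_{it}=\lambda_i(S_t)+\xi_{it},\qquad Y_{it}=3\lambda_i(S_t)-\xi_{it}.\tag{13}$$

Given $V$, the rows are i.i.d. Their conditional law depends only on which of the $S_t$ coincide, and this pattern shifts with $V$. The conditional law of a single $Z_{it}$ does not depend on $V$. Hence (M1) and (M2) hold, with $X^\parallel=Y^\parallel=0$ and $\beta^*=(3-1)/2=1$.

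At lag $\tau\ge1$, the conditional autocovariances of $X$ and $Y$ are $1\{S_{t+\tau}=S_t\}$ and $9\cdot1\{S_{t+\tau}=S_t\}$. Moreover,
$$\mathbb P(S_\tau=0)=\prod_{k\ge1}\frac{1+(1-2p_k)^\tau}2\to0,$$
since every factor is at most one and tends to $1/2$. This proves (6). It also gives (M3), because $\rho_T\le CT^{-1}\sum_{\tau=0}^{T-1}\mathbb P(S_\tau=0)$.

*Step 2: approximating models with $\beta^*=-1$.* Let $\mathbb P_k$ be the law of (13) when only the first $k$ coordinates of the walk are kept. It depends only on $p_1,\dots,p_k$. Starting this walk at an independent uniform point of $\{0,1\}^k$ leaves the law of the data unchanged. The walk is then a stationary, irreducible and aperiodic finite Markov chain, so it is geometrically mixing.

Now take as time effect the unit vector $V_t^{(k)}\in\mathbb R^{2^k}$ that marks the position of the walk. Take as unit effect $U_i^{(k)}=(\lambda_i(x))_{x\in\{0,1\}^k}$, and put $\varepsilon_{it}=\xi_{it}$. The term $\lambda_i(S_t)$ becomes the inner product of $U_i^{(k)}$ and $V_t^{(k)}$. This is a bounded linear factor model with i.i.d. errors. It satisfies the JW conditions and has $X^\perp=\xi$ and $Y^\perp=-\xi$, so $\beta^*=-1$.

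*Step 3: choice of the $p_k$.* Set $p_1=1/2$ and $T_0=0$. Given $p_1,\dots,p_k$, consistency under $\mathbb P_k$ provides $T_k>T_{k-1}$ with
$$\mathbb P_k(|\widehat\beta_{T_k}+1|>1/k)<1/k .$$
Set $p_{k+1}=2^{-k-1}/T_k$.

Couple the full and truncated models through (13), with both walks started at zero. Their samples of length $T_k$ coincide unless $V_{t,l}=1$ for some $1\le t\le T_k$ and $l>k$. That event has probability at most $T_k\sum_{l>k}p_l\le2^{-k}$. In the model of Step 1, therefore,
$$\mathbb P(|\widehat\beta_{T_k}+1|>1/k)\le1/k+2^{-k}\to0 .\qquad∎$$
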